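# Why a Monopolist Facing Unknown Demand Never Finishes Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Aghion, Bolton and Jullien that a discounting monopolist never learns its consumers' reservation value exactly, and eventually stops cutting its price. Both conclusions follow from one inequality, obtained by letting a firm with one interval of beliefs imitate a firm with another. The argument covers every prior density bounded away from zero. A short proof of their theorem on smooth profit functions is also given.

JEL Classification: D42, D83

Key words: Incomplete learning, price experimentation, monopoly, imitation.

## Introduction

A seller who does not know what its customers will pay can find out by raising its price, at the risk of losing a period's sales. A smaller increase is less risky, so one might expect the seller to approach the truth by ever smaller steps. But a smaller increase also gains less. Risk and gain are both proportional to the step, so the size of the step cancels when they are compared. The subject of this paper is how much can be proved from that cancellation.

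That optimal learning may be incomplete has been known since Rothschild [1974] and McLennan [1984], who worked with random demand. Aghion-Bolton-Jullien [1988], henceforth ABJ, showed that it also happens with deterministic demand and a continuum of prices. The proof of their Theorem 1 identifies the value function as the fixed point of a contraction, shows that it is homogeneous and convex, and solves for the region where experimentation stops. A further lemma keeps prices away from the top of the information set. Each half of the theorem is then proved by contradiction. Aghion-Bolton-Harris-Jullien [1991] develop the general theory.[1]

The closest later work I know is Johari-Schmit [2018], whose feedback model contains this pricing problem as a special case. Under regularity conditions on the posterior, they obtain a Lipschitz bound on the value as a function of the lowest possible reservation value, and show that experimentation stops on short intervals. That result does not restrict prices on longer intervals, as is needed to rule out infinitely many price cuts.

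I borrow the use of a Lipschitz bound from Johari-Schmit, and the idea of keeping prices away from the top from ABJ. Matching prices that have the same probability of sale is a standard device in auction theory (see Bulow-Roberts [1989] for this parametrization of prices). My contribution is to observe that this matching gives the Lipschitz bound at once, and that the bound yields one inequality for every optimal experiment, from which both halves of the theorem follow. No fixed point, convexity, first-order condition or stopping region is needed.

Section I proves ABJ's Theorem 1. Section II, which is independent of it, proves their Theorem 2. The appendix extends Theorem 1 to non-uniform priors.

## I. Learning an unknown reservation value.

Consumers have a common reservation value $v$, and the firm's prior on $v$ is uniform on $[0,1]$. At each date $t=0,1,\dots$ the firm sets a price $P_t$. It sells and earns $P_t$ if $P_t\le v$. Otherwise it is refused and earns nothing. The discount factor is $\delta\in(0,1)$.

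A policy assigns a price to each finite record of sales and refusals. At date $t$ the posterior is uniform on an information set $I_t=[x_t,y_t]$ containing $v$, with $I_0=[0,1]$. As in ABJ, the price is chosen in $I_t$.[2] A sale leads to $I_{t+1}=[P_t,y_t]$, and a refusal to $I_{t+1}=[x_t,P_t]$.

For $x<y$, define the value per period when $v$ is uniform on $[x,y]$:

$$W(x,y)=\sup_{\text{policies}}\ (1-\delta)\,E\sum_{t\ge0}\delta^t P_t\,\mathbf 1\{P_t\le v\}.$$

**Proposition 1:** *If $\varepsilon\ge0$, $x'\le x+\varepsilon$ and $y'\le y+\varepsilon$, then $W(x',y')\le W(x,y)+\varepsilon$.*

**Proof:** Let $A$ be the increasing affine map of $[x',y']$ onto $[x,y]$. The inequality $A(z)\ge z-\varepsilon$ holds at both endpoints, hence throughout. Given a policy for $[x',y']$, imitate it on $[x,y]$ by charging $A(z)$ wherever it charges $z$. If $v'$ is uniform on $[x',y']$, then $A(v')$ is uniform on $[x,y]$. The imitator facing $A(v')$ sells at exactly the same dates as the original facing $v'$, and earns at most $\varepsilon$ less on each sale. QED

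The firm can earn $x$ on $[x,y]$ by charging $x$ forever, and $y/4$ on $[0,y]$ by charging $y/2$ forever. With Proposition 1 for $\varepsilon=0$, this gives

$$W(x,y)\ge x\qquad\text{and}\qquad W(x,y)\ge W(0,y)\ge y/4. \tag{1}$$

**Proposition 2:** *If an optimal policy on $[x,y]$ begins with a price $P>x$, then*

$$y-P\ \ge\ (1-\delta)\,W(x,y). \tag{2}$$

**Proof:** Write $W=W(x,y)$ and $d=P-x>0$.

If the firm sells, it earns $P=x+d\le W+d$ today, by (1). Its continuation value is $W(P,y)\le W+d$, by Proposition 1. So a sale is worth at most $W+d$.

If the firm is refused, it earns nothing today. Its continuation value is $W(x,P)\le W$, by Proposition 1. So a refusal is worth at most $\delta W$.

The probabilities of these outcomes are proportional to $y-P$ and $d$. (When $P=y$ the first outcome is simply absent.) Since their average worth is $W$,

$$0\ \le\ (y-P)\,d\ -\ d\,(1-\delta)W .$$

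Divide by $d$. QED

**Theorem 1 (ABJ):** *For every optimal policy and every true value $v\in(0,1]$:*

*(a) the price sequence $(P_t)$ is eventually non-decreasing;*

*(b) the length $y_t-x_t$ stays bounded away from zero, so that $I_t$ does not converge to $\{v\}$.*

**Proof:** Let $c=(1-\delta)v/4>0$. An optimal policy remains optimal on each $I_t$,[3] and $y_t\ge v$. Hence (1) and (2) show that at every date

$$P_t=x_t\qquad\text{or}\qquad P_t\le y_t-c. \tag{3}$$

The price $x_t$ is never refused, so each refusal lowers $y_t$ by at least $c$. There are therefore finitely many refusals, and the firm sells at every date from some $T$ on.

For $t\ge T$ we have $P_{t+1}\ge x_{t+1}=P_t$, which is (a). Moreover, by (3), $I_{t+1}=[P_t,y_t]$ either equals $I_t$ or has length at least $c$. So the length never falls below $\min\{y_T-x_T,\,c\}>0$, which is (b). QED

Two remarks show that the main intermediate results of ABJ also follow from (2).

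1) *The stopping region.* If a price $P>x$ is optimal, then $y-x>y-P\ge(1-\delta)x$, that is, $x<y/(2-\delta)$. Conversely, suppose that $x<y/(2-\delta)$. Trying $x+d$ once, keeping it if it sells and returning to $x$ otherwise, is worth

$$x+\frac{d}{y-x}\,\big[\,y-(2-\delta)x-d\,\big],$$

which exceeds $x$ for small $d>0$. The price $x$ is then not optimal, since that would give $W=(1-\delta)x+\delta W$, or $W=x$. Thus the firm stops experimenting exactly when $x/y\ge1/(2-\delta)$. This is ABJ's Proposition 2(a).

2) *The number of refusals.* By (1) and (2), every optimal price above $x$ is at most $ky$, where $k=(3+\delta)/4<1$. This is ABJ's technical lemma, with an explicit constant. After $N$ refusals we have $v\le y_t\le k^N$, so $N\le\log(1/v)/\log(1/k)$. A price cut can only follow a refusal, so the same bound holds for the number of price cuts.

## II. Smooth profit functions.

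In Section I the expected cost of a small experiment is proportional to its size. When profit is smooth, the average cost of an upward and a downward experiment is at most of second order, and the conclusion is reversed.

Let one-period profit be $\Pi(P,\theta)$, where $\theta$ is unknown and profit is observed without noise. Assume that $\Pi$ is $C^2$ in $P$, with derivatives $\Pi_1$ and $\Pi_{11}$, and that $\Pi$ and $\Pi_1$ are measurable in $\theta$. Let $H_t$ be the firm's information after date $t$. As is implicit in ABJ, expected profits and values are finite, and the price can be moved in either direction.

**Theorem 2 (ABJ):** *Suppose that $|\Pi_{11}|\le\alpha$ on a neighborhood of $P_t$, uniformly over the $\theta$ consistent with $H_t$. If $P_{t+1}=P_t$ is optimal, then $E\big(|\Pi_1(P_t,\theta)|\ \big|\ H_t\big)=0$.*

The idea of experimenting locally is ABJ's. They use a trial price to estimate the slope and then construct a further price. It is enough to keep the better of the two prices already tried.

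**Proof:** All expectations are conditional on $H_t$. Repeating $P_t$ earns the known profit $\pi=\Pi(P_t,\theta)$ and teaches nothing. If this is optimal, the value per period solves $W=(1-\delta)\pi+\delta W$, so $W=\pi$.

Let $D_h=\Pi(P_t+h,\theta)-\pi$ and $D_h^+=\max\{D_h,0\}$. The firm could try $P_t+h$ once and then keep the better of the two prices forever. This cannot be worth more than $\pi$, so

$$(1-\delta)\,E D_h+\delta\,E D_h^+\le0. \tag{4}$$

Write $s=\Pi_1(P_t,\theta)$. For small $h>0$, Taylor's formula gives $D_{\pm h}\ge\pm hs-\alpha h^2/2$. Hence

$$D_h+D_{-h}\ge-\alpha h^2\qquad\text{and}\qquad D_h^++D_{-h}^+\ge h|s|-\alpha h^2 .$$

Adding (4) for $h$ and for $-h$ yields $\delta h\,E|s|\le\alpha h^2$. Divide by $h$ and let $h\to0$. QED

## III. Conclusion.

With an unknown reservation value, a price increase is worth trying only if enough possible values lie above the new price, however small the increase may be. This one fact has two consequences. Each refusal discards a substantial interval, so refusals come to an end. Each successful experiment leaves a substantial interval, so learning remains incomplete. Neither consequence requires solving any part of the firm's dynamic program.

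## Footnotes

[1] I cite the 1991 article from memory and have not compared its proofs with those given here. It also uses local experimentation in the smooth case, so I claim no priority for Section II. All theorem numbers refer to the 1988 paper.

[2] This restriction loses nothing. A price below $x_t$ is strictly worse than $x_t$, which is just as sure to sell. A price above $y_t$ earns and teaches nothing, and so only postpones a positive value.

The proof does not use the existence of an optimal policy, but one does exist. Policies for $[x,y]$ may be viewed as points in a countable product of copies of $[x,y]$, which is compact. The probability of each finite record is continuous in the prices, so the payoff is a uniformly convergent series of continuous functions.

[3] This holds for every $v$, not only almost every $v$, by induction on $t$. Suppose that $x_t<y_t$ and that the policy is optimal on $I_t$. Then $P_t<y_t$ by (1) and (2). If $P_t=x_t$, a sale is certain. If $x_t<P_t<y_t$, both outcomes have positive probability. In either case the realized outcome has positive probability, so $x_{t+1}<y_{t+1}$. The continuation is optimal on $I_{t+1}$, since improving it would improve the policy on $I_t$.

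## Appendix: Non-uniform priors.

ABJ extend Theorem 1 to prior densities that are bounded above and bounded away from zero. Only the lower bound is needed.

**Theorem 1′:** *Theorem 1 holds for every prior on $[0,1]$ with a density $f\ge m>0$.*

**Proof:** Let $F$ be the distribution function and $\varphi=F^{-1}$. Then $\varphi$ is strictly increasing and Lipschitz with constant $1/m$, and $\varphi(0)=0$. The rank $u=F(v)$ is uniform on $[0,1]$, and the price $\varphi(r)$ sells exactly when $r\le u$. In terms of ranks we therefore have the model of Section I, except that a sale at $r$ earns $\varphi(r)$. Let $W(x,y)$ now denote the value when $u$ is uniform on $[x,y]$.

In the proof of Proposition 1, $A(z)\ge z-\varepsilon$ implies $\varphi(A(z))\ge\varphi(z)-\varepsilon/m$. Its conclusion becomes $W(x',y')\le W(x,y)+\varepsilon/m$. The same constant policies as before turn (1) into

$$W(x,y)\ge\varphi(x)\qquad\text{and}\qquad W(x,y)\ge W(0,y)\ge\tfrac12\,\varphi(y/2).$$

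Let $r=x+d>x$ be an optimal first rank, and write $W=W(x,y)$. Both $\varphi(r)$ and the continuation value after a sale are at most $W+d/m$. A refusal is worth at most $\delta W$. As in Proposition 2,

$$0\le(y-r)\,\frac dm-d\,(1-\delta)W,\qquad\text{so}\qquad y-r\ge m(1-\delta)W .$$

If $v>0$ then $u>0$, and (3) holds for ranks with $c=\tfrac12\,m(1-\delta)\,\varphi(u/2)>0$. The rest of the proof of Theorem 1 uses only (3). It shows that the ranks are eventually non-decreasing, and that the nested rank intervals all contain a fixed interval $[a,b]$ with $a<b$.

Since $\varphi$ is strictly increasing, the prices are eventually non-decreasing, and every information set contains the non-degenerate interval $[\varphi(a),\varphi(b)]$. QED
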